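# Which Temporal Feedback Graphs Preserve Learnability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal feedback graph specifies which labelled examples a learner may consult in each round. We ask on which graphs every learnable hypothesis class remains learnable, and answer this completely for arbitrary label sets. Every online learnable class remains learnable if and only if the order program of Gatmiry and Schneider has sublinear value. Every PAC learnable class remains learnable if and only if the same holds for the graph of mutual observations. For binary labels, neither condition is necessary. All binary Littlestone classes are learnable on certain acyclic graphs without short odd cycles, and all binary VC classes on certain graphs with neither short odd cycles nor mutual observations. The undirected subgraphs that binary learning cannot do without are exactly the bipartite ones.

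## 1 Introduction

Two basic protocols for classification differ only in which labelled examples the learner may consult. In online learning it sees the earlier examples, and learnability is decided by the Littlestone dimension. In leave-one-out prediction it sees all the other examples, and learnability is decided by the VC dimension or its multiclass analogue, the DS dimension.

The temporal feedback graphs of Gatmiry and Schneider (2024) include both protocols. In their model, round $t$ sees a prescribed set $S_t$ of other rounds, possibly including later ones. They study a fixed finite set of experts. Their algorithm splits the graph $\mathcal S$ into *orders*, which are sequences of rounds that each see all their predecessors. Its regret is controlled by the value $\mathsf{UB}(\mathcal S)$ of a convex program. They conjectured that this value is optimal, but Li and Li (2026) found graphs where $\mathsf{UB}$ is linear and the two-expert regret is sublinear.

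We ask a different question: *on which graphs is every learnable class still learnable?* Such a graph is a safe pattern of access to data, whatever the task. The question has two versions.

- **Online classes.** Which graphs can replace the entire past?
- **PAC classes.** How much of the future must be visible before every statistically learnable class can be learned against an adversary?

### 1.1 Our results

**Algorithms (Section 3).** Let $\mathcal S^{\leftrightarrow}$ keep only the pairs of rounds that see each other. A packing argument learns every online class when $\mathsf{UB}(\mathcal S)=o(T)$, and every PAC class when $\mathsf{UB}(\mathcal S^{\leftrightarrow})=o(T)$.

**Lower bounds (Section 4).** Both conditions are necessary (Theorem 2). For every graph we construct a class on which no round can beat a random guess. Its Littlestone dimension is at most one more than the longest order in $\mathcal S$, and its DS dimension is at most the longest order in $\mathcal S^{\leftrightarrow}$. Thus orders, which can be dispensed with for two experts, are exactly what preserves learnability. The construction also identifies $\mathsf{UB}(\mathcal S)$ as an exact minimax value on every graph (Theorem 3).

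**Binary labels (Section 5).** With two labels the answer changes.

- Large complete bipartite subgraphs are necessary. For example, a class of Littlestone dimension at most three defeats any sequence of graphs without 4-cycles (Theorem 4).
- Mutual observations are unnecessary. On a random oriented graph of density $p$, all VC classes are learnable if $p=T^{-o(1)}$. Otherwise even some Littlestone class is unlearnable (Corollary 1).
- Orders of length three, and indeed all short odd cycles, are unnecessary (Theorem 6).

Consequently, forbidding an undirected subgraph is compatible with learning all binary classes exactly when that subgraph is not bipartite (Corollary 2). We do not obtain a graph-by-graph criterion for binary labels, and Theorem 6 comes without an explicit rate.

### 1.2 Related work

The closest work is that of Li and Li (2026), who learn with finitely many experts on graphs without long orders. Our Lemma 4 shares their scheme of drawing a latent variable and sampling one visible round per batch. They compare two sampling distributions against a fixed array of gains. A hypothesis class requires a comparison that holds across a whole VC class, even when the test function depends on the latent variable. Their high-girth graphs cannot support all Littlestone classes, by Theorem 4.

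Our hard class uses labels that identify a hypothesis, a device from multiclass learning (Daniely and Shalev-Shwartz, 2014; Daniely et al., 2015). Its contexts distribute information as in replicated secret sharing (Ito et al., 1987).

The gap between binary and general labels is related to the failure of disambiguation for partial concept classes (Alon et al., 2021; Cheung et al., 2023). Bourneuf et al. (2026) study Ramsey obstructions to disambiguation, and Lemma 3 is an average-case statement in a similar spirit. The idea that bounded VC dimension cannot detect adjacency in a highly symmetric structure comes from model theory (Scow, 2012). We implement it with Solecki's extension theorem and an analogue of the Borsuk graph.

## 2 Model and Preliminaries

### 2.1 Learning preliminaries

Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be a nonempty class of maps from contexts to labels. It is *binary* if $\mathcal Y=\{0,1\}$. For an example $z=(x,y)$, write $\ell(h,z)=\mathbf 1\{h(x)\ne y\}$. A sequence of examples is *realizable* if some $h\in\mathcal H$ has zero loss on it.

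The *Littlestone dimension* of $\mathcal H$ equals the best mistake bound of a deterministic online learner on realizable sequences (Littlestone, 1988; Daniely et al., 2015).

Contexts $x_1,\dots,x_n$ are *DS-shattered* if there is a finite nonempty $\mathcal F\subseteq\mathcal H$ with the following property. For every $h\in\mathcal F$ and every $i$, some $h'\in\mathcal F$ disagrees with $h$ at $x_i$ and agrees with it at every other $x_j$. The *DS dimension* is the supremum of such $n$. For binary classes it equals the VC dimension, which is at most the Littlestone dimension.

We use three known results.

- **(F1)** A class of finite Littlestone dimension, over any label set, has an online learner with expected regret $o(n)$ on all sequences of length $n$ (Hanneke et al., 2023).
- **(F2)** For a binary class, this learner can be *proper*: it draws $h\in\mathcal H$ before seeing the current context and predicts with $h$ (Hanneke et al., 2021).
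- **(F3)** A class of finite DS dimension is agnostically PAC learnable (Brukhim et al., 2022). In particular, some rule trained on $m$ i.i.d. examples has expected excess error at most $\varepsilon(m)$ under every finitely supported distribution, where $\varepsilon(m)\to0$.

### 2.2 Temporal feedback graphs

A temporal feedback graph $\mathcal S$ consists of sets $S_t\subseteq[T]\setminus\{t\}$. We say that $t$ *sees* $s$ if $s\in S_t$. The *mutual graph* $\mathcal S^{\leftrightarrow}$ is given by $S_t^{\leftrightarrow}=\{s\in S_t:t\in S_s\}$. We call $\mathcal S$ *oriented* if its mutual graph has no edges. "Acyclic" refers to directed cycles, while odd cycles and forbidden subgraphs refer to the underlying undirected graph.

An adversary fixes examples $z_t=(x_t,y_t)$ for $t\in[T]$. In round $t$, the learner makes a randomized prediction $\hat y_t$ from $x_t$ and $(z_s)_{s\in S_t}$. Both players know $\mathcal S$ and $\mathcal H$. The minimax regret is

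$$\mathsf{Reg}(\mathcal H,\mathcal S)=\inf_{\text{learner}}\ \sup_{z_1,\dots,z_T}\left[\sum_t\Pr(\hat y_t\ne y_t)-\min_{h\in\mathcal H}\sum_t\ell(h,z_t)\right].$$

A *schedule* is a sequence $(\mathcal S_T)_{T\ge1}$ of graphs, where $\mathcal S_T$ has $T$ rounds. A class is *learnable* on the schedule if $\mathsf{Reg}(\mathcal H,\mathcal S_T)=o(T)$. If separate learners are run on disjoint sets of rounds, the total regret is at most the sum of their regrets.

An *order* is a sequence $t_1,\dots,t_n$ in which $t_j$ sees $t_i$ whenever $i<j$. Gatmiry and Schneider define $\mathsf{UB}$ by the first program below and prove that it equals the second:

$$\mathsf{UB}(\mathcal S)=\min_{\lambda\ge0}\Big\{\sum_C\sqrt{\textstyle\sum_{t\in C}\lambda_{C,t}^2}\ :\ \sum_{C\ni t}\lambda_{C,t}=1\ \ \forall t\Big\}=\max_{\mu\ge0}\Big\{\sum_t\mu_t\ :\ \sum_{t\in C}\mu_t^2\le1\ \ \forall C\Big\}.\tag{1}$$

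Here $C$ ranges over maximal orders. The dual constraint then holds for every order.

## 3 Algorithms

We first translate the order program into a combinatorial condition. Let $a_k(\mathcal S)$ be the largest size of a set of rounds containing no order of length $k+1$.

**Lemma 1.** *A schedule satisfies $\mathsf{UB}(\mathcal S_T)=o(T)$ if and only if $a_k(\mathcal S_T)=o(T)$ for every fixed $k\ge1$.*

*Proof.* Let $U$ attain $a_k$. Then $\mu=\mathbf 1_U/\sqrt k$ is feasible in (1), so $\mathsf{UB}\ge a_k/\sqrt k$.

Conversely, greedily remove disjoint orders of length $k+1$. At most $a_k$ rounds remain. A feasible $\mu$ has total at most $\sqrt{k+1}$ on each removed order, and is at most $1$ on each remaining round. Hence $\mathsf{UB}\le T/\sqrt{k+1}+a_k$. Divide by $T$, and let $T$ and then $k$ tend to infinity. ∎

The same packing gives our algorithms.

**Theorem 1.** *If $\mathsf{UB}(\mathcal S_T)=o(T)$, every class of finite Littlestone dimension is learnable on $(\mathcal S_T)$. If $\mathsf{UB}(\mathcal S_T^{\leftrightarrow})=o(T)$, so is every class of finite DS dimension.*

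*Proof.* Fix $n\ge2$. Greedily pack orders of length $n$ into $\mathcal S_T$ in the first case, and into $\mathcal S_T^{\leftrightarrow}$ in the second. By Lemma 1, only $o(T)$ rounds remain. If each packed order admits regret $R(n)$, the total regret is at most $TR(n)/n+o(T)$. Since $n$ is arbitrary, it suffices to obtain $R(n)=o(n)$.

In the first case this is (F1). In the second, all rounds of a packed order $C$ see each other. Round $t$ draws $m=\lfloor\sqrt n\rfloor$ independent uniform elements of $C$. If it draws itself, it guesses. Otherwise it applies the rule of (F3) to the sampled examples. The first event has probability at most $m/n$. Applying (F3) to the uniform distribution on the examples of $C$ gives $R(n)\le n\varepsilon(m)+m=o(n)$. ∎

## 4 Lower bounds for learning with temporal feedback graphs

### 4.1 A hard class for every graph

The adversary will use independent random labels. To keep the class simple, each context reveals as many of these labels as it can without helping any round that sees it.

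For a round $s$ and a set $P$ of rounds, define

$$N_s=\{r\ne s:s\notin S_r\},\qquad W(P)=\{r:P\subseteq S_r\}.$$

Thus $N_s$ contains the other rounds that do not see $s$, and $W(P)$ is the complement of $\bigcup_{s\in P}(N_s\cup\{s\})$.

Fix a set of *symbols* $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$. A context is a pair $(s,u)$ with $s\in[T]$ and $u\in\Sigma^{N_s}$. We call $s$ its *position*. For each $w\in\Sigma^T$, introduce a new label $\langle w\rangle$, its *name*, and define

$$h_w(s,u)=\begin{cases}w_s&\text{if }u=w|_{N_s},\\ \langle w\rangle&\text{otherwise.}\end{cases}$$

Let $\mathcal H_{\mathcal S}=\{h_w:w\in\Sigma^T\}$.

**Lemma 2.** *The class $\mathcal H_{\mathcal S}$ has the following properties.*

1. *There is a distribution over realizable sequences under which every learner on $\mathcal S$ errs in each round with probability at least $1-1/q$.*
2. *Some deterministic online learner, on every realizable sequence, errs at most once on an example labelled by a name. The positions of its other mistakes form an order in $\mathcal S$.*
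3. *The positions of any DS-shattered sequence form an order in $\mathcal S^{\leftrightarrow}$.*

*Proof.* For part 1, draw $w$ uniformly and present

$$x_t=(t,w|_{N_t}),\qquad y_t=w_t.\tag{2}$$

This sequence is realized by $h_w$. The context $x_t$ omits coordinate $t$. If $s\in S_t$, then $t\notin N_s\cup\{s\}$, so $z_s$ omits it too. Everything available in round $t$ is therefore independent of $w_t$.

For part 2, once a name appears, the target is known and the learner makes no further mistakes. Before that, let $P$ be the set of positions seen so far. An example at position $s$ with a symbol as its label reveals the target $w$ on $N_s\cup\{s\}$. So the learner knows $w$ outside $W(P)$.

On context $(s,u)$, the learner predicts $w_s$ if $s\notin W(P)$, and predicts $0$ otherwise. If it errs and the true label is a symbol, then $s\in W(P)$. Hence $s$ sees all earlier positions, including those of all earlier mistakes.

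For part 3, let $\mathcal F$ witness the shattering of contexts $x_i=(s_i,u_i)$, $i\in[n]$. We may assume $n\ge2$. No $h\in\mathcal F$ outputs a name at any $x_j$. Indeed, a hypothesis agreeing with $h$ there would equal $h$, and could not disagree with it at another $x_i$. Thus every $h_w\in\mathcal F$ satisfies $w|_{N_{s_j}}=u_j$ for all $j$.

Given $i\ne j$, choose $h_w,h_{w'}\in\mathcal F$ that disagree at $x_i$ and agree at $x_j$. Then $w$ and $w'$ differ at $s_i$ but coincide on $N_{s_j}\cup\{s_j\}$. It follows that $s_i$ sees $s_j$. ∎

### 4.2 The characterization

**Theorem 2.** *For every schedule $(\mathcal S_T)$:*

1. *All classes of finite Littlestone dimension are learnable if and only if $\mathsf{UB}(\mathcal S_T)=o(T)$.*
2. *All classes of finite DS dimension are learnable if and only if $\mathsf{UB}(\mathcal S_T^{\leftrightarrow})=o(T)$.*

*Both statements remain true if the adversary is restricted to realizable sequences.*

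*Proof.* Sufficiency is Theorem 1. Suppose the relevant program is not $o(T)$. By Lemma 1, there are $k\ge1$ and $\delta>0$ such that, for infinitely many $T$, some set $U_T$ of at least $\delta T$ rounds has no order longer than $k$. Orders are taken in $\mathcal S_T$ for part 1 and in $\mathcal S_T^{\leftrightarrow}$ for part 2.

For each such $T$, build the class of Lemma 2 on the subgraph of $\mathcal S_T$ induced by $U_T$, with $q=2$. Give these classes disjoint context sets and distinct names. Extend each hypothesis to output its name on the contexts of the other classes, and to output $0$ on one extra context $\bot$. Let $\mathcal H$ be the union.

In part 1, predict $0$ on $\bot$. On any other context, use the learner of Lemma 2 for the class that owns that context. Once a name appears, follow the named hypothesis. Apart from $\bot$, symbols occur as labels only on contexts of the target's class. So this learner errs at most $k$ times on symbols and once on a name, and $\mathcal H$ has Littlestone dimension at most $k+1$.

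In part 2, a DS-shattered sequence of length at least two involves neither $\bot$ nor any name, by the argument in Lemma 2. Its contexts and witnesses therefore belong to a single class. So $\mathcal H$ has DS dimension at most $k$.

In both cases, present (2) on $U_T$ and $(\bot,0)$ elsewhere. This sequence is realizable, and every learner makes at least $\delta T/2$ mistakes in expectation. ∎

### 4.3 An exact interpretation of the order program

The construction also recovers the value of $\mathsf{UB}$. Suppose that a mistake on example $z$ costs $\phi(z)\in[0,1]$. Call $(\mathcal H,\phi)$ *normalized* if some deterministic online learner has $\sum_{\text{mistakes}}\phi(z_t)^2\le1$ on every realizable sequence.

By Cauchy–Schwarz, this says that the learner's cost under any nonnegative round weights $\lambda$ is at most $\|\lambda\|_2$. It is the realizable counterpart of the property of Hedge that Gatmiry and Schneider use. Let $\mathsf{Cost}(\mathcal H,\phi,\mathcal S)$ be the minimax expected cost on $\mathcal S$ over realizable sequences.

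**Theorem 3.** *For every graph $\mathcal S$,*
$$\sup_{(\mathcal H,\phi)\text{ normalized}}\mathsf{Cost}(\mathcal H,\phi,\mathcal S)=\mathsf{UB}(\mathcal S).$$

*Proof.* Let $\lambda$ and $\mu$ be optimal in (1). In round $t$, choose an order $C\ni t$ with probability $\lambda_{C,t}$, and predict as the online learner would after the preceding rounds of $C$. The rounds of $C$ carry a realizable sequence, so $C$ contributes at most $(\sum_{t\in C}\lambda_{C,t}^2)^{1/2}$ to the expected cost. Summing over $C$ gives the upper bound.

For the lower bound, take $\mathcal H_{\mathcal S}$. An example at position $s$ costs $\mu_s$ if its label is a symbol, and costs $0$ otherwise. Part 2 of Lemma 2 and the dual constraints show that this pair is normalized. The adversary (2) forces expected cost at least $(1-1/q)\sum_t\mu_t$. Let $q\to\infty$. ∎

## 5 Binary labels

The classes of Section 4 use many labels, although the adversary in Theorem 2 only ever presents $0$ and $1$. We now show that the extra labels can be removed on graphs without large complete bipartite subgraphs, but not in general.

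### 5.1 A lower bound without bicliques

A *$k$-biclique* consists of $k$ rounds that all see the same $k$ other rounds.

**Theorem 4.** *Fix $k\ge1$ and $\delta>0$. Suppose that for infinitely many $T$, some set of at least $\delta T$ rounds of $\mathcal S_T$ contains no $k$-biclique. Then one binary class of Littlestone dimension at most $2k-1$ has regret at least $\delta T/2$ for all these $T$.*

*Proof.* Repeat the construction in Theorem 2 on these sets, replacing every name by $0$. The adversary is unaffected, so only the dimension needs checking. We use the classical closure algorithm.

Predict $0$ until the first positive example, which identifies the target's component of the union. From then on, work in that component's induced graph and predict $0$ on all other contexts. Let $P$ be the set of positions of the positive examples so far. The strings $w$ consistent with these examples form a subcube $Q$, whose free coordinates are $W(P)$. Predict $1$ exactly when the hypotheses of all strings in $Q$ do.

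The target lies in $Q$, so every mistake is on a positive example. Each mistake after the first strictly shrinks $Q$. It therefore shrinks $W(P)$ and adds a new position to $P$. After $k$ mistakes we have $|P|\ge k$, and so $|W(P)|\le k-1$. At most $k-1$ further mistakes are possible. ∎

### 5.2 An algorithm without mutual observations

Consider the following proper learner. In round $t$, draw $m$ independent uniform rounds from $S_t$. Predict with an empirical risk minimizer on their examples, breaking ties by a fixed rule.

This learner works when the sets $S_t$ are large and overlap roughly as random sets would. To measure the overlaps, put

$$r(t,t')=\frac{T\,|S_t\cap S_{t'}|}{|S_t|\,|S_{t'}|},\qquad \kappa=\frac1{T^2}\sum_{t,t'}|r(t,t')-1|.$$

From here on, $C_0\ge1$ is the universal constant of Appendix A.

**Theorem 5.** *Suppose $|S_t|\ge\beta T>0$ for all $t$. For a binary class of VC dimension at most $d$, where $d\ge1$, the regret of this learner is at most*
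$$T\left(C_0\sqrt{d/m}+\frac1m+\sqrt{\kappa\,(C_0m\beta^{-m})^{d+1}}\right).$$

*Proof.* Fix the examples. For $\mathbf s\in[T]^m$, let $e_{\mathbf s}\in\{0,1\}^T$ be the loss vector of the hypothesis trained on rounds $\mathbf s$. Define

$$\rho(t,\mathbf s)=\prod_{i=1}^m\frac{T\,\mathbf 1\{s_i\in S_t\}}{|S_t|}.$$

All expectations below are over independent uniform $t,t'\in[T]$ and $\mathbf s\in[T]^m$. The learner's average loss is $\mathbb E[\rho(t,\mathbf s)e_{\mathbf s}(t)]$. By (A3), $\mathbb E[e_{\mathbf s}(t)]$ exceeds the best average loss in $\mathcal H$ by at most $C_0\sqrt{d/m}$. It remains to bound

$$\Delta=\mathbb E[(\rho(t,\mathbf s)-1)e_{\mathbf s}(t)].$$

By (A2), the loss vectors have a cover $\mathcal N\subseteq\{0,1\}^T$ of normalized Hamming radius $\beta^m/m$, with $|\mathcal N|\le(C_0m\beta^{-m})^d$. Replace each $e_{\mathbf s}$ by a nearest element of $\mathcal N$. Since $|\rho-1|\le\beta^{-m}$, we get

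$$\Delta\le\frac1m+\mathbb E_{\mathbf s}\max_{e\in\mathcal N}\big|\mathbb E_t(\rho-1)e(t)\big|\le\frac1m+\Big(\sum_{e\in\mathcal N}\mathbb E_{\mathbf s}\big(\mathbb E_t(\rho-1)e(t)\big)^2\Big)^{1/2}.$$

We have $\mathbb E_{\mathbf s}\rho(t,\mathbf s)=1$ and $\mathbb E_{\mathbf s}\rho(t,\mathbf s)\rho(t',\mathbf s)=r(t,t')^m$. Each summand therefore equals

$$\mathbb E_{t,t'}\big[(r(t,t')^m-1)\,e(t)e(t')\big].$$

Because $0\le r\le1/\beta$, this is at most $m\beta^{-m}\kappa$. The bound follows. ∎

In the *random oriented graph* of density $p$, each pair of rounds is linked independently with probability $p$, in a uniformly random direction. Density $1$ gives a random tournament. Theorems 4 and 5 together locate the threshold for these graphs. The calculation is in Appendix B.

**Corollary 1.** *Let $\mathcal S_T$ be a random oriented graph of density $p_T$. Almost surely, the following holds. If $p_T=T^{-o(1)}$, every binary class of finite VC dimension is properly learnable. Otherwise, some binary class of finite Littlestone dimension is not learnable.*

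In contrast, the proof of Theorem 2 gives an unlearnable class of DS dimension one on every oriented schedule.

### 5.3 An algorithm without short odd cycles

Random tournaments still contain long orders. To remove them, we let each round train on a set of rounds far from itself, which no class of bounded VC dimension can distinguish on average from a set containing it.

**Lemma 3.** *For every integer $g\ge1$, there are a finite set $V$ and nonempty sets $O,O'\subseteq V\times V$ with the following properties.*

1. *The uniform distributions on $O$ and on $O'$ have both marginals uniform on $V$.*
2. *Join $s$ and $t$ whenever $(c,s)\in O$ and $(c,t)\in O'$ for some $c$. The resulting undirected graph $G$ has no odd closed walk of length at most $g$.*
3. *Every family $(f_c)_{c\in V}$ of functions $V\to\{0,1\}$ of VC dimension at most $d$, where $d\ge1$, satisfies*
$$\mathbb E_{(c,v)\in O'}f_c(v)\le\mathbb E_{(c,v)\in O}f_c(v)+\sqrt d/g.$$

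*Proof.* Put $D=2g$ and fix an integer $n\ge(2C_0Dg)^2$. The elements of $V$ will be ordered pairs of points at distance $D+1$ in a metric space. For two such pairs $c=(c_1,c_2)$ and $v=(v_1,v_2)$, say that $(c,v)$ has *type* $i\in\{0,\dots,D\}$ if

$$\operatorname{dist}(c_1,v_1)=\operatorname{dist}(c_2,v_2)=1+i,\qquad \operatorname{dist}(c_1,v_2)=\operatorname{dist}(c_2,v_1)=1+D-i.$$

In type $0$, the pair $v$ is close to $c$. In type $D$, it is close to the reverse of $c$.

*The metric space.* For $0\le i<D$, we build a space $M_i$ out of disjoint pairs $c^I$ for $I\subseteq[n]$ and $v^j$ for $j\in[n]$. On a circle of circumference $2D$, place every $c^I$ at $(0,D)$ and every $v^j$ at $(i+\frac12,D+i+\frac12)$. Give distinct points distance $1$ plus the arc distance between their locations. Every triangle inequality on three distinct points now has slack at least $1$.

Next, change each distance between a point of $c^I$ and a point of $v^j$ by $\pm\frac12$, so that

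$$(c^I,v^j)\text{ has type }i+1\text{ if }j\in I,\quad\text{and type }i\text{ if }j\notin I.\tag{3}$$

At most two sides of any triangle change, so the result is a metric. Its nonzero distances lie in $[1,D+1]$. Let $M$ be the disjoint union of the $M_i$, with distance $D+1$ between different parts.

By Solecki's theorem (A4), $M$ lies in a finite metric space whose isometry group $\Gamma$ extends every partial isometry of $M$. All the pairs $c^I$ and $v^j$, from all parts, therefore lie in one $\Gamma$-orbit. Call it $V$. A type determines all six distances among its four points, so all the couples $(c^I,v^j)$ of type $i$ lie in one orbit $O_i\subseteq V\times V$. Set $O=O_0$ and $O'=O_D$. Part 1 holds because $\Gamma$ is transitive on $V$ and preserves each $O_i$.

*Odd walks.* If $s$ and $t$ are joined, the triangle inequality through $c$ gives $\operatorname{dist}(s_1,t_2)\le2$ and $\operatorname{dist}(s_2,t_1)\le2$. A closed walk of odd length $L$ from $v$ thus gives $2g+1=\operatorname{dist}(v_1,v_2)\le2L$. Hence $L>g$.

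*Comparing types.* Let $F_i=\mathbb E_{(c,v)\in O_i}f_c(v)$. Fix $i<D$ and consider the pairs of $M_i$. Draw $\gamma\in\Gamma$ and $I\subseteq[n]$ uniformly and independently. Let $\sigma_j=1$ if $j\in I$ and $\sigma_j=-1$ otherwise. Given $I$, property (3) makes $(\gamma c^I,\gamma v^j)$ uniform on $O_{i+1}$ when $\sigma_j=1$, and uniform on $O_i$ when $\sigma_j=-1$. Therefore

$$\frac{F_{i+1}-F_i}{2}=\mathbb E_{\gamma,I}\,\frac1n\sum_{j}\sigma_jf_{\gamma c^I}(\gamma v^j)\le\mathbb E_\gamma\mathbb E_\sigma\max_{c\in V}\frac1n\sum_j\sigma_jf_c(\gamma v^j)\le C_0\sqrt{d/n},$$

where the last step is (A1). Summing over $i$ gives $F_D-F_0\le2C_0D\sqrt{d/n}\le\sqrt d/g$. ∎

Given a feedback graph $\mathcal S$ on $m$ rounds, define $\mathcal S\times G$ on the rounds $[m]\times V$. Round $(i,t)$ sees $(j,s)$ exactly when $j\in S_i$ and $s$ is joined to $t$ in $G$.

Projecting to $V$ shows that $\mathcal S\times G$ has no odd cycle of length at most $g$. Projecting to $[m]$ shows that it is acyclic if $\mathcal S$ is, and oriented if $\mathcal S$ is. Passing to this product costs a proper learner very little.

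**Lemma 4.** *Let $\mathcal H$ be binary with VC dimension at most $d$, where $d\ge1$. If a proper learner has regret at most $R$ on $\mathcal S$, then some proper learner has regret at most $m|V|\,(R/m+\sqrt d/g)$ on $\mathcal S\times G$.*

*Proof.* Fix the examples $z_{i,v}$. For $i\in[m]$ and $c\in V$, define a random hypothesis $h_{i,c}$ as follows. For each $j\in S_i$, independently draw $s_j$ uniformly subject to $(c,s_j)\in O$. Let $h_{i,c}$ be the hypothesis that the given learner draws in round $i$ on seeing $(z_{j,s_j})_{j\in S_i}$.

In round $(i,t)$, draw $c$ uniformly subject to $(c,t)\in O'$, and predict with a fresh copy of $h_{i,c}$. Each $s_j$ is joined to $t$, so all the examples used are visible.

For fixed $i$, the functions $v\mapsto\ell(h,z_{i,v})$ with $h\in\mathcal H$ have VC dimension at most $d$. Apply Lemma 3 to each realization of $(h_{i,c})_{c\in V}$ and take expectations. The average loss over the rounds $\{i\}\times V$ is

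$$\mathbb E_{(c,t)\in O'}\,\mathbb E\,\ell(h_{i,c},z_{i,t})\le\mathbb E_{(c,s)\in O}\,\mathbb E\,\ell(h_{i,c},z_{i,s})+\sqrt d/g.\tag{4}$$

Now draw $c$ uniformly, and draw all of $s_1,\dots,s_m$ independently and uniformly subject to $(c,s_j)\in O$. Since $i\notin S_i$, the first term on the right of (4) is the given learner's expected loss in round $i$ on the sequence $(z_{j,s_j})_{j\in[m]}$. For every $h\in\mathcal H$, these terms therefore sum to at most

$$R+\sum_i\mathbb E\,\ell(h,z_{i,s_i})=R+\frac1{|V|}\sum_{i,v}\ell(h,z_{i,v}),$$

because each $s_i$ is uniform on $V$. Sum (4) over $i$ and multiply by $|V|$. ∎

**Theorem 6.** *There are two schedules, in each of which the length of the shortest odd cycle tends to infinity, such that:*

1. *The first is acyclic, and every binary class of finite Littlestone dimension is learnable on it.*
2. *The second is oriented, and every binary class of finite VC dimension is learnable on it.*

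*Proof.* For part 1, let $\mathcal B_m$ be the single order on $m$ rounds. For part 2, let $(\mathcal B_m)$ be a sequence of tournaments satisfying Corollary 1. By (F2) and Corollary 1 respectively, every class in question has a proper learner on $\mathcal B_m$ with regret $R(m)=o(m)$. Each such class also has VC dimension at most some finite $d\ge1$.

Let $G_m$ be the graph of Lemma 3 for $g=m$, and let $n_m$ be the number of rounds of $\mathcal B_m\times G_m$. Given $T$, take the largest $m$ with $n_m\le\sqrt T$. Let $\mathcal S_T$ consist of $\lfloor T/n_m\rfloor$ disjoint copies of this product, with the remaining rounds isolated. If there is no such $m$, isolate all rounds.

This schedule does not depend on the class, and $m\to\infty$ with $T$. The properties of the product give the claims about cycles and orientation. By Lemma 4, the regret is at most

$$T\left(\frac{R(m)}m+\frac{\sqrt d}m\right)+\sqrt T=o(T).\qquad∎$$

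For large $T$, neither schedule has an order of length three, so $\mathsf{UB}(\mathcal S_T)\ge T/\sqrt2$. Part 2 cannot be made acyclic, since thresholds have VC dimension one and are not online learnable.

**Corollary 2.** *Let $F$ be a finite undirected graph. There is a schedule containing no copy of $F$ on which every binary class of finite Littlestone dimension is learnable if and only if $F$ is not bipartite. The same holds for VC dimension.*

*Proof.* A bipartite $F$ is a subgraph of some $K_{k,k}$. Graphs avoiding $F$ then have no $k$-biclique, and Theorem 4 gives an unlearnable class of finite Littlestone dimension, hence of finite VC dimension.

If $F$ contains an odd cycle, the graphs of Theorem 6 avoid $F$ for all large $T$. Replace the finitely many others by graphs with no edges. ∎

## A Results from VC theory and metric geometry

There is a universal constant $C_0\ge1$ such that the following hold for every binary class $\mathcal F$ of VC dimension at most $d$, where $d\ge1$ (Haussler, 1995; Devroye and Lugosi, 2001).

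- **(A1)** For any points $v_1,\dots,v_n$ and independent uniform signs $\sigma_j$,
$$\mathbb E\max_{f\in\mathcal F}\frac1n\sum_j\sigma_jf(v_j)\le C_0\sqrt{d/n}.$$
- **(A2)** On a finite domain and for $0<\eta\le1$, the class has a cover of normalized Hamming radius $\eta$ consisting of at most $(C_0/\eta)^d$ of its members.
- **(A3)** Under any finitely supported distribution, every empirical risk minimizer on $m$ i.i.d. examples has expected excess error at most $C_0\sqrt{d/m}$.

The loss vectors of a binary class on a fixed list of examples are obtained by restricting, repeating and complementing coordinates. None of these operations increases the VC dimension.

We also use the following theorem of Solecki (2005).

- **(A4)** Every finite metric space $M$ is a subspace of a finite metric space $M'$ such that every isometry between two subsets of $M$ extends to an isometry of $M'$ onto itself.

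## B Omitted proofs

### B.1 Proof of Corollary 1

Suppose $p_T=T^{-o(1)}$. Then $|S_t|$ has law $\mathrm{Bin}(T-1,p_T/2)$. For $t\ne t'$, the overlap $|S_t\cap S_{t'}|$ has law $\mathrm{Bin}(T-2,p_T^2/4)$. Both means are $T^{1-o(1)}$. By Chernoff's inequality and a union bound, all these quantities lie within a factor $1\pm T^{-1/3}$ of their means, except with probability at most $\exp(-T^{1/3-o(1)})$. By Borel–Cantelli, almost surely this holds for all large $T$.

We may then take $\beta=p_T/4$. For $t\ne t'$ we have $r(t,t')=1+O(T^{-1/3})$, and the diagonal contributes at most $1/(\beta T)$ to $\kappa$. So $\kappa=O(T^{-1/3})$. Choose

$$m=\left\lceil\sqrt{\log T/\log(1/\beta)}\right\rceil.$$

Then $m\to\infty$ and $m\beta^{-m}=T^{o(1)}$. Theorem 5 gives regret $o(T)$ for every fixed $d$.

Otherwise, there is $\alpha>0$ such that $p_T\le T^{-\alpha}$ for infinitely many $T$. Fix an integer $k\ge4/\alpha$. For these $T$, the expected number of $k$-bicliques is at most $T^{2k-\alpha k^2}\le T^{-2k}$. By Borel–Cantelli, almost surely all but finitely many of these graphs have no $k$-biclique. Theorem 4 applies with $\delta=1$. ∎
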